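# A strongly convergent midpoint algorithm for variational inequality and fixed point problems in convex geodesic spaces with well-posed projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge (2012) proved, in Hilbert spaces, strong convergence to a common solution of a monotone Lipschitz variational inequality and the fixed point problem of an asymptotically strict pseudocontraction in the intermediate sense. Using a different algorithm, we extend this conclusion to complete uniquely geodesic spaces in which distance functions are convex, geodesics depend on their endpoints in a Lipschitz way, and nearest point problems on closed convex sets are well posed. All complete uniformly convex Busemann spaces qualify. The theorem assumes no curvature bound, smoothness or Opial condition. The field must be continuous, admit projected forward steps, and have a Minty solution that is fixed by the mapping. The mapping must be continuous, and its powers must be asymptotically equicontinuous and asymptotically hemicontractive with known error sequences. One midpoint per outer iteration replaces the projection onto a shrinking set. Among Banach spaces, the geometric hypothesis is necessary if this class of problems is to be solved by evaluations and convex combinations.

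**MSC:** 47H09; 47J20; 47J25; 53C23.

**Keywords:** fixed point, variational inequality, uniformly convex geodesic space, asymptotically strict pseudocontraction in the intermediate sense, strong convergence.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $J$ be the normalized duality mapping. We write $F(S)$ for the fixed point set of $S:C\to C$.

A mapping $A:C\to E$ is *accretive* if for all $x,y\in C$ some $\xi\in J(x-y)$ satisfies $\langle Ax-Ay,\xi\rangle\ge0$. In a Hilbert space this is monotonicity. A mapping $T$ is *pseudocontractive* if $I-T$ is accretive. When $E$ is smooth, the variational inequality for $A$ asks for $x\in C$ with
$$\langle Ax,J(q-x)\rangle\ge0\qquad\text{for all }q\in C. \tag{1.1}$$
Its solution set is denoted by $\Omega$.

Let $\kappa\in[0,1)$, and let $\gamma_m,c_m\ge0$ tend to zero. We call $S$ an *asymptotically $\kappa$-strict pseudocontraction in the intermediate sense* if for all $x,y\in C$ and $m\ge1$ some $\xi\in J(x-y)$ satisfies
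$$2\langle w,\xi\rangle\ge(1-\kappa)\|w\|^2-\gamma_m\|x-y\|^2-c_m,\qquad w=(I-S^m)x-(I-S^m)y. \tag{1.2}$$
In a Hilbert space this is the inequality of Sahu, Xu and Yao [1],
$$\|S^mx-S^my\|^2\le(1+\gamma_m)\|x-y\|^2+\kappa\|w\|^2+c_m .$$
The limiting case $\kappa=1$ was studied in [2].

Building on the hybrid extragradient method of Nadezhkina and Takahashi [3], Ge proved the following theorem.

**Theorem A** ([4, Theorem 3.1]). *Let $E$ be a Hilbert space, let $A$ be monotone and Lipschitz, and let $S$ be uniformly continuous and satisfy (1.2). Suppose that $F(S)\cap\Omega$ meets the ball of radius $r_0$ about $x_1\in C$. Put $C_0=C$ and*
$$\begin{aligned}
y_n&=P_C(x_n-\lambda_nAx_n),\qquad t_n=P_C(x_n-\lambda_nAy_n),\\
z_n&=(1-\alpha_n-\hat\beta_n)x_n+\alpha_nt_n+\hat\beta_nS^nt_n,\\
C_n&=\{z\in C_{n-1}:\|z_n-z\|^2\le\|x_n-z\|^2-(\alpha_n-\kappa)\hat\beta_n\|t_n-S^nt_n\|^2+\theta_n\},\\
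x_{n+1}&=P_{C_n}x_1,
\end{aligned}$$
*where $\hat\beta_n=\beta_n/(1+\|x_n-x_1\|^2)$ and $\theta_n=\beta_n(2\gamma_n(1+r_0^2)+c_n)$. For suitable $\alpha_n,\beta_n,\lambda_n$, the sequence $\{x_n\}$ converges strongly to a point of $F(S)\cap\Omega$.*

Finite families and equilibrium problems were added in [5]. Like the general convergence principles in [6, 7], these results use the fact that $\|a-z\|^2-\|b-z\|^2$ is affine in $z$. Outside Hilbert space this fails, and the sets $C_n$ need not be convex. The next two theorems illustrate what is available in Banach spaces.

**Theorem B** ([8]). *Let $E$ be uniformly convex and 2-uniformly smooth, let $Q$ be a sunny nonexpansive retraction onto $C$, and let $A$ be inverse strongly accretive with $\Omega\ne\emptyset$. For suitable parameters, the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Q(x_n-\lambda_nAx_n)$ converges weakly to a point of $\Omega$.*

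**Theorem C** ([9]). *Let $E$ be uniformly convex and smooth, let $C$ be bounded, and let $T:C\to C$ be nonexpansive. Let $t_n\in(0,1)$ tend to zero, and let $x_{n+1}$ be the metric projection of $x_1\in C$ onto*
$$\overline{\operatorname{co}}\{z\in C:\|z-Tz\|\le t_n\|x_n-Tx_n\|\}\cap\{z:\langle x_n-z,J(x_1-x_n)\rangle\ge0\}.$$
*Then $x_n\to P_{F(T)}x_1$.*

Theorem C extends to asymptotically nonexpansive mappings [10], but each step uses the values of $T$ on all of $C$. Halpern's iteration is explicit. Its strong convergence is known under smoothness assumptions on the norm [11], in Hadamard spaces [12], and in hyperbolic spaces that are both uniformly convex and uniformly smooth [13]. For variational inequalities in curved spaces, the extragradient method of [14] assumes finite dimension and convexity of half-spaces, and [15] treats inverse strongly monotone mappings in Hadamard spaces.

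This leaves two questions.

1. Does convexity of the space, without a curvature bound or smoothness, suffice for the conclusion of Theorem A, if each iteration may use only finitely many evaluations?
2. How much convexity is needed?

Theorem 3.1 answers the first question in geodesic spaces satisfying conditions (G1), (G2) and (W) below. It applies to continuous data under the hypotheses listed in the abstract, all of which follow from those of Theorem A. Theorem 3.6 answers the second question for Banach spaces and for methods built from convex combinations. The limit need not be the solution nearest to $x_1$; Remark 3.7 shows that such methods cannot guarantee this.

The main device is the midpoint rule of Lemma 2.6. It serves the same purpose as the weak-to-strong principle of Bauschke and Combettes [6], and its bookkeeping follows the finite injury method of computability theory [16]. The Euler polygons of Lemma 2.5 adapt a classical construction for continuous dissipative equations; see Martin [17]. Our geodesic variational inequality is modelled on (1.1) and on the tangent cone approach of [18].

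## 2 Preliminaries

We use the following conventions.

- $(X,d)$ is a complete metric space in which any two points are joined by a unique geodesic.
- $(1-t)x\oplus ty$ is the point of that geodesic at distance $t\,d(x,y)$ from $x$.
- $C\subset X$ is nonempty, closed and convex.
- Strong convergence means convergence in the metric.

We always assume that there is $\Lambda\ge1$ such that, for all $x,y,z\in X$ and $t\in[0,1]$,

**(G1)** $\ d((1-t)x\oplus ty,z)\le(1-t)d(x,z)+t\,d(y,z)$;

**(G2)** $\ d((1-t)x\oplus ty,(1-t)x\oplus tz)\le\Lambda t\,d(y,z)$.

Busemann spaces satisfy both conditions with $\Lambda=1$. Applying (G2) at each endpoint shows that $(1-t)x\oplus ty$ is continuous in $(x,y)$. We consider two further conditions.

**(W)** For every nonempty closed convex $K\subset X$ and every $p\in X$, each sequence $y_k\in K$ with $d(y_k,p)\to d(p,K)$ converges.

**(U)** For all $R,\rho>0$ there is $\delta(R,\rho)>0$ such that
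$$d(\tfrac12x\oplus\tfrac12y,p)^2\le\max\{d(x,p)^2,d(y,p)^2\}-\delta(R,\rho)$$
whenever $d(x,p),d(y,p)\le R$ and $d(x,y)\ge\rho$.

Condition (U) is what we mean by uniform convexity. It implies (W), as one sees by taking midpoints of terms of a minimizing sequence. A Banach space satisfies (W) exactly when it is reflexive, strictly convex and has the Kadec–Klee property [19].

Conditions (G1), (G2) and (U) hold in uniformly convex Banach spaces, in Hadamard spaces, and in complete uniformly convex hyperbolic spaces with a monotone modulus [20]. They also hold, with $\Lambda=\pi/2$, in complete CAT(1) spaces of diameter less than $\pi/2$, by spherical comparison and [21].

For $y,g,p\in X$, define
$$[g,p]_y=\lim_{t\downarrow0}\frac{d(y,p)^2-d((1-t)y\oplus tg,p)^2}{2t}.$$
By (G1), this limit exists and equals the supremum over $t\in(0,1]$. In a smooth Banach space it is $\langle g-y,J(p-y)\rangle$. In general it is not symmetric in $g$ and $p$.

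**Lemma 2.1.** *For fixed $p$, the function $(y,g)\mapsto[g,p]_y$ is lower semicontinuous. Moreover,*
$$[g,p]_y\ge d(y,p)\big(d(y,p)-d(g,p)\big)\ge\tfrac12\big(d(y,p)^2-d(g,p)^2\big), \tag{2.1}$$
$$\big|[g,p]_y-[g',p]_y\big|\le\Lambda\,d(g,g')\,d(y,p). \tag{2.2}$$

*Proof.* The function is a supremum of continuous functions. Substituting (G1) into the definition gives the first inequality of (2.1), and the second is $2ab\le a^2+b^2$. By (G2), the numerators for $g$ and $g'$ differ by at most $\Lambda t\,d(g,g')(2d(y,p)+o(1))$. This gives (2.2). ∎

A field is described by a mapping $G:C\to X$; in the linear case $G=I-A$. The solution set and the Minty solution set of its variational inequality are
$$\Omega=\{x\in C:[Gx,q]_x\le0\ \ \forall q\in C\},\qquad M=\{p\in C:[Gy,p]_y\ge0\ \ \forall y\in C\}.$$
We call $G$ *pseudomonotone* if $[Gx,y]_x\le0$ implies $[Gy,x]_y\ge0$. In that case $\Omega\subset M$. In a smooth Banach space, $\Omega$ is the solution set of (1.1), and $G$ is pseudomonotone whenever $A$ is accretive. If $G(C)\subset C$, the choice $q=Gx$ shows that $\Omega=F(G)$.

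For $x\in C$, $g\in X$ and $\lambda\in(0,1]$, a *forward step of size $\lambda$ from $x$ towards $g$* is a point $y\in C$ such that
$$[x,q]_y+\lambda[g,q]_y\le0\qquad\text{for all }q\in C. \tag{2.3}$$
Taking $q=x$ and applying the first inequality of (2.1) to both terms gives
$$d(x,y)\le\lambda\,d(x,g). \tag{2.4}$$
We say that $G$ *admits forward steps* if such a step from $x$ towards $Gx$ is given for every $x\in C$ and $\lambda\in(0,1]$.

**Lemma 2.2.** *Put $h=\lambda/(1+\lambda)$. In each of the following cases, $y$ satisfies (2.3).*

(a) *$g\in C$ and $y=(1-h)x\oplus hg$.*

(b) *$X$ is a Banach space, $Q$ is a sunny nonexpansive retraction onto $C$, and $y=Q((1-h)x+hg)$. In a Hilbert space one can take $Q=P_C$.*

(c) *$X$ is a Hadamard space, or a complete CAT(1) space of diameter less than $\pi/2$, and $y$ minimizes $d(x,\cdot)^2+\lambda d(g,\cdot)^2$ on $C$.*

*Proof.* (a) The function $\psi(s)=\frac12d((1-s)x\oplus sg,q)^2$ is convex. The left side of (2.3) equals $h(\psi'_-(h)-\psi'_+(h))\le0$.

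(b) Let $w=(1-h)x+hg$. Since $Q$ is sunny, $Q(y+t(w-y))=y$. Hence $\|y-q\|\le\|y+t(w-y)-q\|$, so $[w,q]_y\le0$. The function $[\cdot,q]_y$ is concave, because directional derivatives of convex functions are sublinear. Therefore $(1-h)[x,q]_y+h[g,q]_y\le0$.

(c) The minimizer exists by strong convexity of squared distances. The first variation formula [22, II.3.6] gives
$$[g,q]_y=d(y,g)\,d(y,q)\cos\angle_y(g,q)=[q,g]_y.$$
Thus (2.3) is the optimality condition along the geodesic from $y$ to $q$. ∎

For self-mappings of $C$ we always use the step in (a).

**Example 2.3.** Let $Y$ be a Hadamard space, let $o\in Y$, and let $2<r<\infty$. Let $X$ consist of the sequences $(y_i)$ in $Y$ with $\sum d(y_i,o)^r<\infty$, equipped with the $\ell^r$ metric. Raising the CAT(0) midpoint inequality to the power $r/2$ and summing shows that the coordinatewise midpoint $u$ of $x$ and $y$ satisfies
$$d(u,p)^r+2^{-r}d(x,y)^r\le\tfrac12d(x,p)^r+\tfrac12d(y,p)^r.$$
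Hence geodesics are unique and coordinatewise, and (U) holds. Conditions (G1) and (G2) pass from $Y$ to $X$. Termwise differentiation gives
$$d(y,q)^{r-2}[g,q]_y=\sum_i d(y_i,q_i)^{r-2}[g_i,q_i]_{y_i}.$$
So if $C$ is defined by closed convex constraints on the individual coordinates, Lemma 2.2(c) supplies forward steps coordinatewise.

When $Y$ is a tripod, $X$ has no upper curvature bound, since it contains a square of the plane $\ell^r_2$. Nor is it a convex subset of a normed space, since its geodesics are unique and branch.

We impose two conditions on a continuous mapping $S:C\to C$. They express asymptotic hemicontractivity and asymptotic equicontinuity, respectively.

**(S1)** There are given nonnegative null sequences $\gamma_m,c_m$ such that $[S^my,p]_y\ge-\gamma_md(y,p)^2-c_m$ for all $y\in C$, $p\in F(S)$ and $m\ge1$.

**(S2)** If $y_n\to y$ in $C$ and $m_n\to\infty$, then $d(S^{m_n}y_n,S^{m_n}y)\to0$.

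**Lemma 2.4.** *Let $S,T:C\to C$ be continuous, and let $\gamma_m,c_m$ be nonnegative null sequences.*

(a) *If $d(S^mx,S^my)^2\le(1+\gamma_m)d(x,y)^2+c_m$ for all $x,y,m$, then (S1) and (S2) hold.*

(b) *In a Banach space, (1.2) with $\kappa<1$ implies (S1) and (S2). So does (1.2) with $\kappa=1$, if the powers of $S$ have a common Lipschitz constant.*

(c) *In a Banach space, if $T$ is pseudocontractive and $G=T$, then $F(T)\subset M$.*

*Proof.* Part (a) follows from (2.1).

For (b) and (c) we use the following observation. Let $U:C\to C$ and $\psi:C\to\mathbb R$ be continuous. Suppose that for every $y\in C$ some $\xi\in J(y-p)$ satisfies $\langle y-Uy,\xi\rangle\ge-\psi(y)$. Fix $y$, and choose such a functional $\xi_t$ at the point $y_t=y+t(Uy-y)$. The subgradient inequality gives
$$\frac{\|y-p\|^2-\|y_t-p\|^2}{2t}\ge\langle y-Uy,\xi_t\rangle\ge-\psi(y_t)-\|(I-U)y_t-(I-U)y\|\,\|y_t-p\|.$$
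Letting $t\downarrow0$ yields $[Uy,p]_y\ge-\psi(y)$.

Taking $U=T$ proves (c), and taking $U=S^m$ proves (S1). Finally, (1.2) implies
$$(1-\kappa)\|w\|^2\le2\|w\|\|x-y\|+\gamma_m\|x-y\|^2+c_m.$$
This gives (S2) when $\kappa<1$. In the Lipschitz case (S2) is immediate. ∎

**Polygons.** Let $T:C\to X$ be continuous and admit forward steps, written $\Phi_\lambda(y)$. Given $x\in C$ and $\varepsilon\in(0,\frac18]$, put $y_0=x$ and $y_{i+1}=\Phi_{\lambda_i}(y_i)$. Here $\lambda_i$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which
$$\Lambda\,d\big(Ty_i,T\Phi_{\lambda_i}(y_i)\big)\le\varepsilon. \tag{2.5}$$
Stop at the first $\ell$ such that
$$\sum_{i<\ell}\big(\lambda_i+d(y_i,y_{i+1})\big)\ge1, \tag{2.6}$$
and set $\Pi(T,x,\varepsilon)=\{y_0,\dots,y_\ell\}$.

**Lemma 2.5.** *The construction uses finitely many evaluations. Let $p\in C$ and $V=1+d(\cdot,p)^2$. If $[Ty,p]_y\ge-\varepsilon V(y)$ for all $y\in C$, then $V\le e^{16\varepsilon}V(x)$ on $\Pi(T,x,\varepsilon)$.*

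*Proof.* Each $\lambda_i$ exists by (2.4) and continuity. Suppose that (2.6) never holds. Then $\lambda_i\to0$, and $y_i$ converges to some $\bar y\in C$. By (2.4), also $\Phi_{2\lambda_i}(y_i)\to\bar y$. Hence $2\lambda_i$ passes the test (2.5) for large $i$, contrary to the choice of $\lambda_i$.

Using (2.1), (2.3), (2.2) and (2.5) in turn, we obtain
$$\begin{aligned}
\tfrac12\big(V(y_{i+1})-V(y_i)\big)&\le[y_i,p]_{y_{i+1}}\le-\lambda_i[Ty_i,p]_{y_{i+1}}\\
&\le\lambda_i\varepsilon\big(V(y_{i+1})+d(y_{i+1},p)\big)\le2\lambda_i\varepsilon V(y_{i+1}).
\end{aligned}$$
Since $(1-s)^{-1}\le e^{2s}$ on $[0,\frac12]$, this gives $V(y_{i+1})\le e^{8\lambda_i\varepsilon}V(y_i)$. The stopping rule ensures that $\sum_{i<\ell}\lambda_i<2$. ∎

**The midpoint rule.** Fix positive numbers $\rho_j\to0$ and a *control*, that is, a sequence of pairs of integers $1\le\sigma_k,\tau_k\le2k$. We use two kinds.

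- The *simple* control is $(\sigma_k,\tau_k)=(2k-1,2k)$.
- A *sweeping* control takes every value in $\mathbb N^2$ infinitely often. One example is defined by $k=2^{\sigma_k-1}3^{\tau_k-1}k'$ with $k'$ coprime to $6$.

For each level $j\ge1$, the rule keeps a list $L_j$ of odd length, whose last entry is denoted by $a_j$. Initially $L_j=(x_1)$ for all $j$. At step $n$ the rule receives a point $z_n$ and produces $x_{n+1}$.

If $z_n=x_n$, put $x_{n+1}=x_n$ and $j_n=\infty$, and leave the lists unchanged. Otherwise proceed as follows.

1. Let $j_n$ be the least $j$ with $d(z_n,a_j)>\rho_j$.
2. Write $L_{j_n}=(u_1,\dots,u_{2k-1})$, and append the two points
$$u_{2k}=z_n,\qquad u_{2k+1}=\tfrac12u_{\sigma_k}\oplus\tfrac12u_{\tau_k}.$$
3. Put $x_{n+1}=u_{2k+1}$, and reset $L_j=(x_{n+1})$ for all $j>j_n$.

At the beginning of step $n$, all but finitely many lists equal $(x_n)$. Thus $j_n$ exists, and only finitely many points are stored. For the simple control only the last entries matter, and the update is $x_{n+1}=\frac12a_{j_n}\oplus\frac12z_n$.

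**Lemma 2.6.** *Assume either (U) with the simple control, or (W) with a sweeping control. Let the points $z_n$ be chosen in any way such that, for some $p\in X$,*
$$d(z_n,p)^2\le d(x_n,p)^2+e_n,\qquad e_n\ge0,\quad\sum_ne_n<\infty. \tag{2.7}$$
*Then $\{x_n\}$ and $\{z_n\}$ converge to a common limit.*

*In the first case, let $R>0$ satisfy $R^2\ge d(x_1,p)^2+\sum e_n$. Then, for each $j$, the set $\mathbb N$ splits into at most*
$$\prod_{i=1}^j\Big(1+\frac{R^2}{\delta(R,\rho_i)}\Big) \tag{2.8}$$
*intervals, on each of which $x_n$ stays within $\rho_j$ of its first value.*

*Proof.* Put $f=d(\cdot,p)^2$, which is convex. For $j\ge0$, call $N$ a *$j$-start* if $N=1$ or $j_{N-1}\le j$. At the beginning of such a step $N$, we have $L_i=(x_N)$ for all $i>j$. If $j\ge1$, we also have $a_j=x_N$.

Suppose that $N$ is a $j$-start and that $j_i>j$ for $N\le i<n$. During these steps only lists above level $j$ change. Hence $x_n$ lies in the convex hull of $x_N,z_N,\dots,z_{n-1}$. Induction and (2.7) give
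$$f(x_n)\le f(x_N)+\sum_{N\le i<n}e_i,\qquad f(z_n)\le f(x_N)+\sum_{N\le i\le n}e_i. \tag{2.9}$$
If $j\ge1$, each $z_i$ with $N\le i<n$ either equals $x_i$ or lies within $\rho_j$ of $a_j=x_N$. Balls are convex, so induction also gives
$$d(x_n,x_N)\le\rho_j. \tag{2.10}$$

Now fix $j\ge1$ and a $(j-1)$-start $N_1$. Let $N_1<N_2<\cdots$ be the consecutive $j$-starts that precede the next $(j-1)$-start, or all the remaining $j$-starts if there is no next one. We claim that this sequence is finite.

During this period $L_j$ is never reset, and its entries are
$$u_{2k-1}=x_{N_k},\qquad u_{2k}=z_{N_{k+1}-1}.$$
By the definition of $j_n$ and (2.9),
$$d(u_{2k-1},u_{2k})>\rho_j,\qquad f(u_{2k})\le f(u_{2k-1})+\eta_k, \tag{2.11}$$
where $\eta_k=\sum_{N_k\le i<N_{k+1}}e_i$.

*The simple control.* By (2.9) at level $0$, all points involved lie within $R$ of $p$. So (U) and (2.11) give
$$f(u_{2k+1})\le f(u_{2k-1})+\eta_k-\delta(R,\rho_j).$$
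Also $f(u_1)+\sum_k\eta_k\le R^2$. Hence $L_j$ is extended at most $R^2/\delta(R,\rho_j)$ times during the period.

*A sweeping control.* Suppose that the list grows forever. The set $\{u_i:i\ge1\}$ is then closed under midpoints, so its closure $K$ is convex. Since each pair $(i,i)$ occurs infinitely often, each $u_i$ reappears at infinitely many odd positions. We can therefore choose $k_s\to\infty$ with $f(u_{2k_s-1})\to\inf_Kf$. As $\eta_k\to0$, (2.11) shows that $f(u_{2k_s})\to\inf_Kf$ as well. Interlacing these two sequences gives a minimizing sequence which, by (2.11), is not Cauchy. This contradicts (W).

The claim follows. There is exactly one $0$-start, so by induction there are finitely many $j$-starts for every $j$. For the simple control their number is at most (2.8), and (2.10) gives the stated partition.

Finally, let $N$ be the last $j$-start. For all $n\ge N$, both $x_n$ and $z_n$ lie within $\rho_j$ of $x_N$. Since $\rho_j\to0$ and $X$ is complete, the two sequences have a common limit. ∎

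## 3 Results and proofs

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a complete uniquely geodesic space satisfying (G1), (G2) and (W). Let $G:C\to X$ be continuous and admit forward steps. Let $S:C\to C$ be continuous and satisfy (S1) and (S2). Assume that $F(S)\cap M\ne\emptyset$; this holds in particular if $G$ is pseudomonotone and $F(S)\cap\Omega\ne\emptyset$.*

*Choose $\varepsilon_n\in(0,\frac18]$ with $\Theta=\sum\varepsilon_n<\infty$. Choose integers $m_n\ge n$ such that $\gamma_m,c_m\le\varepsilon_n$ for $m\in\{m_n,m_n+1\}$. From any $x_1\in C$, generate*
$$\begin{cases}
Z_n=\Pi(G,x_n,\varepsilon_n)\cup\Pi(S^{m_n},x_n,\varepsilon_n)\cup\Pi(S^{m_n+1},x_n,\varepsilon_n),\\
z_n=\text{a point of the finite set }Z_n\text{ farthest from }x_n,\\
x_{n+1}=\text{the output of the midpoint rule},
\end{cases} \tag{3.1}$$
*using a sweeping control. Then $\{x_n\}$ and $\{z_n\}$ converge strongly to the same point of $F(S)\cap\Omega$.*

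*If $X$ satisfies (U), the simple control may be used instead. In that case the bound (2.8) holds with $R^2=e^{16\Theta}(1+d(x_1,p)^2)$, for any $p\in F(S)\cap M$.*

*Proof.* Fix $p\in F(S)\cap M$ and put $V=1+d(\cdot,p)^2$. The argument has five steps.

**Step 1.** *The iteration is well defined and satisfies (2.7).*

The hypothesis of Lemma 2.5 holds for $G$ because $p\in M$. It holds for $S^{m_n}$ and $S^{m_n+1}$ by (S1) and the choice of $m_n$. Hence $Z_n$ is a finite subset of $C$, and
$$V(z_n)\le e^{16\varepsilon_n}V(x_n). \tag{3.2}$$

Put $v_n=V(x_1)\exp(16\sum_{i<n}\varepsilon_i)$. The point $x_n$ lies in the convex hull of $x_1,z_1,\dots,z_{n-1}$, and $V$ is convex. By induction, $x_n\in C$ and $V(x_n)\le v_n$. Consequently
$$V(z_n)-V(x_n)\le v_{n+1}-v_n.$$
Thus (2.7) holds with $e_n=v_{n+1}-v_n$, and $d(x_1,p)^2+\sum e_n\le e^{16\Theta}V(x_1)$.

**Step 2.** *There is $x^*\in C$ such that*
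$$\max_{y\in Z_n}d(y,x^*)\to0. \tag{3.3}$$

By Lemma 2.6, $x_n$ and $z_n$ converge to a common point $x^*\in C$. The same lemma gives (2.8) for the simple control. Since $d(y,x_n)\le d(z_n,x_n)$ for every $y\in Z_n$, (3.3) follows.

**Step 3.** *The point $x^*$ belongs to $\Omega$.*

Otherwise there are $q\in C$ and $\eta>0$ with $[Gx^*,q]_{x^*}>\eta$. Put $B=d(x^*,Gx^*)+1$. Let $y_0,\dots,y_\ell$ be the vertices of $\Pi(G,x_n,\varepsilon_n)$. For large $n$, (3.3), continuity of $G$ and the lower semicontinuity in Lemma 2.1 give
$$[Gy_i,q]_{y_{i+1}}\ge\eta,\qquad d(y_i,Gy_i)\le B\qquad(0\le i<\ell).$$

By (2.1) and (2.3),
$$d(y_{i+1},q)^2-d(y_i,q)^2\le2[y_i,q]_{y_{i+1}}\le-2\lambda_i\eta.$$
By (2.4) and (2.6), $\sum_{i<\ell}\lambda_i\ge1/(1+B)$. Summation therefore yields
$$d(y_0,q)^2-d(y_\ell,q)^2\ge\frac{2\eta}{1+B}.$$
The left side tends to zero by (3.3), a contradiction.

**Step 4.** *Both $S^{m_n}x^*$ and $S^{m_n+1}x^*$ converge to $x^*$.*

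Let $m$ stand for $m_n$ throughout this step, or for $m_n+1$ throughout. Put $g=S^mx^*$ and $b_n=d(g,x^*)$. The vertices of $\Pi(S^m,x_n,\varepsilon_n)$ satisfy
$$y_{i+1}=(1-h_i)y_i\oplus h_iS^my_i,\qquad h_i=\frac{\lambda_i}{1+\lambda_i}\ge\frac{\lambda_i}{2}.$$

Let $\eta_n$ be the largest of the numbers $d(y_i,x^*)$ and $d(S^my_i,g)$ for $0\le i\le\ell$. By (3.3) and (S2), applied to a vertex attaining this maximum, $\eta_n\to0$. Condition (G1) gives
$$d(y_i,g)-d(y_{i+1},g)\ge h_i\big(d(y_i,g)-\eta_n\big)\ge h_i(b_n-2\eta_n).$$
Writing $H_n=\sum_{i<\ell}h_i$ and summing, we get $H_n(b_n-2\eta_n)\le d(y_0,y_\ell)\le2\eta_n$.

On the other hand, $d(y_i,y_{i+1})\le h_i(b_n+2\eta_n)$. Hence (2.6) gives $1\le H_n(2+b_n+2\eta_n)$. Combining the two estimates,
$$b_n-2\eta_n\le2\eta_n(2+b_n+2\eta_n).$$
Once $\eta_n\le\frac14$, this implies $b_n\le14\eta_n$. Thus $b_n\to0$.

**Step 5.** *The point $x^*$ belongs to $F(S)$.*

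By Step 4 and continuity,
$$Sx^*=\lim_nS(S^{m_n}x^*)=\lim_nS^{m_n+1}x^*=x^*.$$
Together with Steps 2 and 3, this proves the theorem. ∎

**Remark 3.2.** By Lemmas 2.2(b) and 2.4(b), Theorem 3.1 covers every problem covered by Theorem A. It goes further in four respects.

1. Hilbert space is replaced by any space satisfying (G1), (G2) and (W). This includes spaces with neither a linear structure nor an upper curvature bound (Example 2.3).
2. The field need not be Lipschitz or monotone, and $S$ need not be uniformly continuous.
3. No projection onto $C_n$ is computed. The algorithm does not use $r_0$, $\kappa$, a Lipschitz constant of $A$, or a modulus of convexity.
4. Under (U), with the simple control, the fluctuation bound (2.8) depends on $G$ and $S$ only through $d(x_1,p)$.

The cost is the inner loops and exponents $m_n$ that may exceed $n$. As in Theorem A, the sequences $\gamma_m$ and $c_m$ must be known.

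In the next two corollaries, the control is sweeping, or simple if the space is uniformly convex.

**Corollary 3.3.** *Let $C$ be a nonempty closed convex subset of a reflexive, strictly convex Banach space $E$ with the Kadec–Klee property. Let $S:C\to C$ be continuous and satisfy (1.2), either with $\kappa<1$, or with $\kappa=1$ and uniformly Lipschitz powers.*

(a) *Let $T:C\to C$ be continuous and pseudocontractive, with $F(S)\cap F(T)\ne\emptyset$. Then (3.1) with $G=T$ converges in norm to a point of $F(S)\cap F(T)$.*

(b) *Suppose that $E$ is smooth and that $C$ is a sunny nonexpansive retract of $E$. Let $A:C\to E$ be continuous and accretive, with $F(S)\cap\Omega\ne\emptyset$. Then (3.1) with $G=I-A$ converges in norm to a point of $F(S)\cap\Omega$.*

*Proof.* Lemma 2.2 supplies the forward steps, and Lemma 2.4(b) gives (S1) and (S2). The inclusion $\Omega\subset M$ follows from Lemma 2.4(c) in case (a), and from accretivity in case (b). Apply Theorem 3.1. ∎

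**Corollary 3.4.** *Let $X$ and $C$ be as in Theorem 3.1. Let $T:C\to C$ be continuous, and suppose that some $p\in C$ satisfies $d(Tx,p)\le d(x,p)$ for all $x\in C$. Then the midpoint rule with $x_1\in C$ and $z_n=Tx_n$ converges strongly to a fixed point of $T$.*

*Proof.* Apply Lemma 2.6 with $e_n=0$, and use continuity. ∎

In particular, one evaluation and one midpoint per step suffice for any nonexpansive self-mapping of $C$ that has a fixed point, in any uniformly convex Banach space or complete uniformly convex Busemann space. The smoothness or curvature assumptions of [9, 11–13] are not needed for this.

In the setting of Theorem A, the inner loops can be dropped.

**Theorem 3.5.** *Let $C$ be a nonempty closed convex subset of a Hilbert space. Let $A$ be monotone and $L$-Lipschitz on $C$, and let $S:C\to C$ be continuous and satisfy (1.2) with $\kappa<1$. Assume that $F(S)\cap\Omega\ne\emptyset$. Choose $\lambda\in(0,1/L)$, and choose $x_1,\varepsilon_n,m_n$ as in Theorem 3.1. Put*
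$$y_n=P_C(x_n-\lambda Ax_n),\qquad t_n=P_C(x_n-\lambda Ay_n),$$
$$Z_n=\{t_n\}\cup\{\kappa x_n+(1-\kappa)S^mx_n:m=m_n,\ m_n+1\}.$$
*With this $Z_n$ and the simple control, (3.1) converges strongly to a point of $F(S)\cap\Omega$.*

*Proof.* Let $p\in F(S)\cap\Omega$. The extragradient inequality [4, (3.5)] states that
$$\|t_n-p\|^2\le\|x_n-p\|^2-(1-\lambda^2L^2)\|x_n-y_n\|^2. \tag{3.4}$$
Expanding the square and using (1.2) gives
$$\|\kappa x_n+(1-\kappa)S^mx_n-p\|^2\le(1+\gamma_m)\|x_n-p\|^2+c_m.$$
Thus (3.2) holds, and Steps 1 and 2 give $x_n\to x^*$ together with (3.3).

By (3.4), $\|x_n-y_n\|\to0$. Hence $x^*=P_C(x^*-\lambda Ax^*)$, that is, $x^*\in\Omega$. By (3.3), both $S^{m_n}x_n$ and $S^{m_n+1}x_n$ tend to $x^*$. Condition (S2) now gives the conclusion of Step 4, and Step 5 applies. ∎

We finish by showing that (W) cannot be weakened among Banach spaces. In the next theorem, $\oplus$ denotes the ordinary convex combination. The definitions of Section 2 and Lemma 2.1 then apply even when the space is not strictly convex.

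**Theorem 3.6.** *For a real Banach space $E$, the following are equivalent.*

(a) *$E$ satisfies (W), that is, $E$ is reflexive, strictly convex and has the Kadec–Klee property.*

(b) *Whenever $G,S:E\to E$ are continuous, $S$ satisfies (S1) and (S2), and $F(S)\cap M\ne\emptyset$, every nonempty closed convex set invariant under $G$ and $S$ meets $F(S)\cap\Omega$.*

*Consequently, if (a) fails, no method that builds its iterates from $x_1$ by applying $G$ and $S$ and taking convex combinations can converge to a solution for all such data and starting points.*

*Proof.* Assume (a). If (3.1) starts in a closed convex invariant set, it stays there. So Theorem 3.1 gives (b).

Conversely, suppose that (W) fails for some $K$, $p$ and minimizing sequence $\{y_k\}$. Then $d(p,K)>0$. After translating and scaling, we may assume that $p=0$ and $d(0,K)=1$. Separating $K$ from the open unit ball gives $\varphi\in E^*$ with $\|\varphi\|=1$ and $\varphi\ge1$ on $K$. In particular, $\varphi(y_k)\to1$.

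Replacing $y_k$ by $y_k/\varphi(y_k)$, we obtain a nonconvergent sequence in the hyperplane $H=\{\varphi=1\}$ with $\|y_k\|\to1$. We construct data as in (b) that leave $H$ invariant and have $F(S)\cap\Omega=\{0\}$.

*Case 1: the sequence is relatively compact.* It then has two distinct cluster points $q_1,q_2\in H$, both of norm one. Put
$$Gy=\varphi(y)q_1,\qquad Sy=\varphi(y)q_2.$$
These are linear projections of norm one that preserve $H$. By (2.1), $0\in M$, and by Lemma 2.4(a), $S$ satisfies (S1) and (S2). Finally, $F(S)\cap\Omega=\mathbb Rq_2\cap\mathbb Rq_1=\{0\}$.

*Case 2: the sequence is not relatively compact.* It then has a $3\beta$-separated subsequence for some $\beta>0$. Only finitely many terms of this bounded subsequence can lie within $\beta$ of a given finite-dimensional subspace. Passing to a further subsequence, indexed from $0$, we may assume that
$$\|y_k\|\le2,\qquad\operatorname{dist}\big(y_k,\operatorname{span}\{y_i:i<k\}\big)\ge\beta.$$

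Define $\omega:[0,\infty)\to H$ by $\omega(k+t)=(1-t)y_k+ty_{k+1}$ for $t\in[0,1]$. This curve is bounded, injective and 4-Lipschitz, and $\|\omega(s)\|\to1$ as $s\to\infty$. The distance from $\omega(k+t)$ to $\operatorname{span}\{y_i:i<k\}$ is at least
$$\max\{t\beta,\ \beta-4t\}\ge\frac{\beta^2}{\beta+4}.$$
Nonadjacent edges are therefore uniformly separated, so $\omega$ is a homeomorphism onto a closed subset of $H$. Tietze's theorem provides a continuous $\theta:H\to[0,\infty)$ with $\theta(\omega(s))=s$.

Take $G=I$, so that $\Omega=M=E$. Put $Sy=0$ when $\varphi(y)\le0$, and
$$Sy=\varphi(y)\,\omega\big(\theta(y/\varphi(y))+1\big)\qquad\text{when }\varphi(y)>0.$$
For $\varphi(y)>0$, induction gives
$$S^my=\varphi(y)\,\omega\big(\theta(y/\varphi(y))+m\big).$$
Since $\omega$ is bounded and Lipschitz, the family $\{S^m\}$ is equicontinuous at every point of $E$. Thus $S$ is continuous and satisfies (S2).

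The mapping $S$ preserves $H$. On $\{\varphi>0\}$ it increases $\theta(y/\varphi(y))$ by one, so $F(S)=\{0\}$. Finally, put $\gamma_m=\sup_{s\ge m}\|\omega(s)\|-1$. Then $\gamma_m\to0$ and $\|S^my\|\le(1+\gamma_m)\|y\|$. By (2.1), (S1) holds with $c_m=0$.

In both cases $H$ is closed, convex and invariant, and it contains no solution. Hence (b) fails, and a method of the stated kind that starts in $H$ never leaves it. ∎

**Remark 3.7.** Shrinking projection methods in Hilbert space select the solution nearest to $x_1$. Theorems 3.1 and 3.5 make no such assertion. In the generality of Theorem 3.1, no method of the kind described in Theorem 3.6 can guarantee it.

To see this, give $\mathbb R^2$ the $\ell^4$ norm, and take
$$G=I,\qquad S(s,t)=\frac{s+8t}{17}\,(1,2),\qquad x_1=(8,-1).$$
By Hölder's inequality, $S$ is a projection of norm one. The segment $[0,x_1]$ is invariant, and $0$ is the only solution in it. However, $\|x_1-t(1,2)\|^4=(8-t)^4+(1+2t)^4$ has nonzero derivative at $t=0$. So $0$ is not the nearest solution.

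## References

1. Sahu, DR, Xu, HK, Yao, JC: Asymptotically strict pseudocontractive mappings in the intermediate sense. Nonlinear Anal. 70, 3502–3511 (2009)
2. Qin, X, Cho, SY, Kim, JK: Convergence theorems on asymptotically pseudocontractive mappings in the intermediate sense. Fixed Point Theory Appl. 2010, Article 186874
3. Nadezhkina, N, Takahashi, W: Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings. SIAM J. Optim. 16, 1230–1241 (2006)
4. Ge, CS: Strong convergence of iterative algorithms with variable coefficients for asymptotically strict pseudocontractive mappings in the intermediate sense and monotone mappings. Fixed Point Theory Appl. 2012, Article 68
5. Ge, CS, Yu, NF, Zhao, L: Strong convergence of iterative algorithms with variable coefficients for generalized equilibrium problems, variational inequality problems and fixed point problems. Fixed Point Theory Appl. 2013, Article 257
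6. Bauschke, HH, Combettes, PL: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. 26, 248–264 (2001)
7. Bauschke, HH, Chen, J, Wang, X: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639
8. Aoyama, K, Iiduka, H, Takahashi, W: Weak convergence of an iterative sequence for accretive operators in Banach spaces. Fixed Point Theory Appl. 2006, Article 35390
9. Matsushita, S, Takahashi, W: Approximating fixed points of nonexpansive mappings in a Banach space by metric projections. Appl. Math. Comput. 196, 422–425 (2008)
10. Dehghan, H: Approximating fixed points of asymptotically nonexpansive mappings in Banach spaces by metric projections. arXiv:1111.7107
11. Shioji, N, Takahashi, W: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Amer. Math. Soc. 125, 3641–3645 (1997)
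12. Saejung, S: Halpern's iteration in CAT(0) spaces. Fixed Point Theory Appl. 2010, Article 471781
13. Pinto, P: Nonexpansive maps in nonlinear smooth spaces. Trans. Amer. Math. Soc. 377 (2024)
14. Batista, EEA, Bento, GC, Ferreira, OP: An extragradient-type algorithm for variational inequality on Hadamard manifolds. arXiv:1804.09292
15. Ugwunnadi, GC, Okeke, CC, Khan, AR, Jolaoso, LO: Strong convergence results for variational inequality and equilibrium problem in Hadamard spaces. Kragujevac J. Math. 47, 825–845 (2023)
16. Soare, RI: Recursively Enumerable Sets and Degrees. Springer, Berlin (1987)
17. Martin, RH: Differential equations on closed subsets of a Banach space. Trans. Amer. Math. Soc. 179, 399–414 (1973)
18. Chaipunya, P, Kohsaka, F, Kumam, P: Monotone vector fields and generation of nonexpansive semigroups in complete CAT(0) spaces. arXiv:1906.05984
19. Fan, K, Glicksberg, I: Some geometric properties of the spheres in a normed linear space. Duke Math. J. 25, 553–568 (1958)
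20. Leuştean, L: A quadratic rate of asymptotic regularity for CAT(0)-spaces. J. Math. Anal. Appl. 325, 386–399 (2007)
21. Ohta, S: Convexities of metric spaces. Geom. Dedicata 125, 225–250 (2007)
22. Bridson, MR, Haefliger, A: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)
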